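# The Limiting Number of Clusters under Proportional Scaling

Claude

*Autonomous unpublished manuscript*

**Summary.** In conjugate Gaussian clustering with fixed hyperparameters, the posterior number of clusters typically diverges when the clusters are not exactly Gaussian. We study the model in which each cluster's hyperparameters are proportional to its size, with a light-tailed prior on the number of clusters. For $N$ independent observations from any law $P$ with finite variance, and a log prior penalty per cluster of order strictly between $\log N$ and $N$, the number of clusters converges to a value $K^*(P)\le\infty$ defined by a concave problem. For univariate data $K^*(P)$ is finite whenever $P$ has bounded range. Under one inequality between the hyperparameters, it is finite for univariate data if and only if $P$ is sub-Gaussian. In any dimension, for an open dense set of laws on a bounded box, no penalty is needed: the posterior number of clusters has an explicit proper limit law. Finally, for unrestricted mean profiles and bounded densities on a box, proportionality is critical. Any smaller power of cluster size makes the number of clusters diverge, and any larger power collapses the clusters onto the prior mode.

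*Keywords*: Bayes factors, clustering, g-priors, misspecification, number of clusters, separation measures.

## 1. Introduction

When thousands of units are clustered, the answer should reflect the population rather than the number of units measured. Bayesian mixtures with fixed hyperparameters generally fail this test. Cai et al. (2021) prove that if the law of the data lies in the Kullback–Leibler support of a Gaussian mixture prior without being a finite Gaussian mixture, then every finite number of components has posterior probability tending to zero.

Smith et al. (2008) showed that when the three conjugate hyperparameters of a cluster are proportional to its size, the Bayes factor for merging two clusters becomes a separation measure. Their analysis compares two adjacent partitions. A method guided by separation might also be expected to have a fixed resolution, so that more data do not force more clusters. In this paper we examine when the whole posterior has this property.

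In the next section we associate a concave problem, and a number $K^*(P)$, with each law $P$. In section 3 we prove that a mildly penalised posterior converges to $K^*(P)$. For univariate data, under one inequality between the hyperparameters, we show that this limit is finite exactly for the sub-Gaussian laws. In section 4 we remove the penalty and find the limiting posterior for an open dense set of laws on a box of any dimension. In section 5 we show that other powers of the cluster size fail, and in section 6 that $K^*$ counts well separated groups of any shape.

Several other approaches are related to ours. Miller and Dunson (2019) obtain robustness by coarsening the likelihood. Guha et al. (2021) prove contraction of the mixing measure for misspecified location mixtures, which does not determine the number of clusters. Noble and Rajkowski (2019) let the strength of a covariance prior grow with the total sample size and compute the first order limit of the score of a given partition.

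We also borrow techniques. The optimality condition in section 2 is that of Lindsay (1983). Theorem 1 follows the pattern of penalised order selection (Leroux, 1992; Keribin, 2000) and uses an inequality for convex misspecified models (Kleijn and van der Vaart, 2006). For kernels with one parameter, discreteness of optimal mixing measures is classically deduced from analyticity (Rose, 1994; Polyanskiy and Wu, 2020). With unknown variances this argument leaves open a curve of support points, and Theorem 2 excludes it. The supporting Theorem 4 has finite sample relatives for location mixtures: generic non-degeneracy (Polyanskiy and Sellke, 2025; Gupta and Mukherjee, 2026) and sparsity under random reweighting (Jiang, 2026). Its first step counts degrees of freedom in the manner of Meyer and Woodroofe (2000).

## 2. Proportional Clustering as a Concave Problem

### 2.1. *The model*

Profiles $y_1,\ldots,y_N\in\mathbb R^r$ are partitioned into $K$ clusters $c$ of sizes $n_c$. Within cluster $c$ they are independent $N(B\beta_c,\tau_c^{-1}I)$, where $B$ is a known $r\times p$ matrix of rank $p\ge1$. Since g-priors are invariant to the basis, we take $B'B=I$. Write $\theta=(\beta,\tau)\in\Theta=\mathbb R^p\times(0,\infty)$ and $d=p+1$, and let $f_\theta$ be the normal density.

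The *proportional model* of Smith et al. (2008) fixes $a,b,g>0$ and gives the clusters independent priors

$$\tau_c\sim\text{Gamma}(an_c,\,bn_c),\qquad \beta_c\mid\tau_c\sim N\big(0,(gn_c\tau_c)^{-1}I\big).\tag{1}$$

Put $A=a+r/2$, $\nu(\theta)=\tau^{p/2-1}$, $\widetilde\Gamma(x)=\Gamma(x)(e/x)^x$ and

$$R(\theta)=\tau(b+g|\beta|^2/2)-a\log(b\tau/a)-a .$$

Then $R\ge0$, with equality only at $\theta_0=(0,a/b)$, the limiting prior mode. A cluster of size $n$ has prior density $Z_n^{-1}e^{-nR}\nu$, where

$$Z_n=\{2\pi/(gn)\}^{p/2}\,\widetilde\Gamma(an)\sim(2\pi/n)^{d/2}(ag^p)^{-1/2}.$$

The factor $e^{-nR}$ can be shared among the $n$ profiles. So define

$$k_\theta(y)=f_\theta(y)e^{-R(\theta)}\ \propto\ \tau^A\exp\big[-\tau\{b+g|\beta|^2/2+|y-B\beta|^2/2\}\big].$$

Completing the square gives the marginal likelihood of a cluster of size $n$:

$$m(c)=Z_n^{-1}\int\prod_{i\in c}k_\theta(y_i)\,\nu(\theta)\,d\theta
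=\Big(\frac g{1+g}\Big)^{p/2}\frac{\widetilde\Gamma(An)}{\widetilde\Gamma(an)}\ \max_\theta\prod_{i\in c}k_\theta(y_i).\tag{2}$$

The constant before the maximum is bounded above and away from zero, uniformly in $n$.

### 2.2. *Priors over partitions*

Fix $\gamma>0$. A partition with $K$ clusters has prior probability proportional to

$$e^{-\lambda_NK}\,q_N(K)\,\frac{K!\,\Gamma(\gamma K)}{\Gamma(N+\gamma K)}\prod_c\frac{\Gamma(n_c+\gamma)}{\Gamma(\gamma)} .\tag{3}$$

Throughout we assume that $0\le\lambda_N=o(N)$ and that

$$q_N(K)\to q(K)>0,\qquad q_N(K)\le\bar q(K),\qquad \bar q(K)^{1/K}\to0 .$$

We call $\lambda_N$ the *penalty*. The choice $\gamma=1$ gives the cohesions $n_c!$ of Heard et al. (2006). With $\lambda_N=0$, the family (3) includes the mixture of finite mixtures (Miller and Harrison, 2018) with a shifted Poisson prior $q$ on the number of components. In that case one can take $\bar q(K)=\sum_{j\ge K}2^jq(j)$.

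### 2.3. *The optimal mixing measure*

Let $P$ be a non-zero finite measure on $\mathbb R^r$ with finite second moments. For a finite measure $G$ on $\Theta$ let

$$k_G(y)=\int k_\theta(y)\,G(d\theta),\qquad L_P(G)=\int\log k_G\,dP-G(\Theta).$$

Call $P$ *sub-Gaussian* if $\int e^{\epsilon|y|^2}dP<\infty$ for some $\epsilon>0$.

LEMMA 1. *(a) $L_P$ has a maximiser. A non-zero $G$ is a maximiser if and only if*

$$D(\theta)=\int\frac{k_\theta}{k_G}\,dP\le1\quad\text{for all }\theta,$$

*with equality on the support of $G$. All maximisers have the same mass as $P$ and the same function $D$, which is real analytic.*

*(b) A maximiser has compact support if and only if $P$ is sub-Gaussian.*

See Appendix A.1 for the proof. We call $S=\{\theta:D(\theta)=1\}$ the *contact set*.

DEFINITION 1. *$K^*(P)\in\{1,2,\ldots,\infty\}$ is the least number of support points of a maximiser of $L_P$.*

## 3. The Number of Clusters in the Limit

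### 3.1. *Convergence for an arbitrary law*

THEOREM 1. *Let the profiles be independent draws from a law $P$ with finite second moments. Then, almost surely,*

*(a) $\Pr(K=j\mid y_1,\ldots,y_N)\to0$ for every integer $j<K^*(P)$;*

*(b) if $K^*(P)<\infty$ and $\lambda_N/\log N\to\infty$, then $\Pr(K=K^*(P)\mid y_1,\ldots,y_N)\to1$.*

See Appendix A.2 for the proof. The limit does not depend on $\gamma$, $q$ or the size of the penalty within the stated range.

### 3.2. *When the limit is finite*

By Lemma 1, $K^*(P)$ can be finite only if $P$ is sub-Gaussian. For univariate data there is a converse, and it needs no assumption about the shape of $P$.

THEOREM 2. *Let $r=p=1$ and let $P$ have finite variance.*

*(a) If $g\ge2a$, then $K^*(P)<\infty$ if and only if $P$ is sub-Gaussian.*

*(b) If $P$ has bounded range, then $K^*(P)<\infty$ for all $a,b,g>0$.*

See Appendix A.3 for the proof. It uses the heat equation satisfied by the normal density. This equation is usually an obstacle, since it makes location-scale mixtures weakly identifiable (Ho and Nguyen, 2016). Here it forces any curve in $S$ to continue towards ever smaller variances, which the proportional prior forbids. The boundary case $g=2a$ is the prior that represents $g$ imaginary observations for each real one.

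COROLLARY 1. *Let $r=p=1$, $g\ge2a$ and $\lambda_N/\log N\to\infty$, and let the data be independent draws from a law $P$ with finite variance. Almost surely, the posterior of $K$ concentrates on one finite value if $P$ is sub-Gaussian and escapes to infinity otherwise.*

Theorem 2 does not extend to every law in higher dimensions. Take $r=p=2$, let $P$ be uniform on the annulus $\rho\le|y|\le\rho+1$, and let $g\le\rho^{-2}$. All maximisers have the same $k_G$ on the annulus. By fact (I) of the Appendix, a finitely supported maximiser would therefore be invariant under rotations, and so have $\beta=0$ at every atom. This gives $k_G=O(\rho^{-2-2a})$ on the annulus, whereas a uniform ring of means with $\tau=1$ gives order $\rho^{-1}$. So $K^*(P)=\infty$ for large $\rho$. We show next that such laws are exceptional.

## 4. The Posterior without a Penalty

### 4.1. *Regular laws*

Fix a closed bounded box $\mathcal Y\subset\mathbb R^r$ with non-empty interior.

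DEFINITION 2. *A law $P$ on $\mathcal Y$ is* regular *if $L_P$ has a maximiser $G^*=\sum_{l=1}^Jw_l^*\delta_{\theta_l^*}$, with all $w_l^*>0$, such that*

*(a) $S=\{\theta_1^*,\ldots,\theta_J^*\}$;*

*(b) each $H_l=-\nabla^2D(\theta_l^*)$ is positive definite;*

*(c) the functions $k_{\theta_l^*}$ are linearly independent in $L^2(P)$.*

The maximiser is then unique, so $J=K^*(P)$. Say that a cluster is of *class* $l$ if $\theta_l^*$ is the atom nearest to its parameter $\theta_c$. Let $K_l$ be the number of clusters of class $l$, and put

$$\alpha_l=(\tau_l^*)^{p/2-1}\big(ag^p/\det H_l\big)^{1/2}.$$

### 4.2. *The limit law*

THEOREM 3. *Let $y_1,y_2,\ldots$ be any sequence in $\mathcal Y$ whose empirical laws converge weakly to a regular law $P$, and let $\lambda_N=0$.*

*(a) For every $\epsilon>0$, with posterior probability tending to one, each $\theta_c$ is within $\epsilon$ of the atom of its class, and the fraction of profiles in class $l$ is within $\epsilon$ of $w_l^*$ for each $l$.*

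*(b) The posterior law of $(K_1,\ldots,K_J)$ converges in total variation to the law on $\{1,2,\ldots\}^J$ with probabilities proportional to*

$$q(K)\,K!\,\Gamma(\gamma K)\prod_{l=1}^J\frac{\{\alpha_l(w_l^*)^\gamma\}^{K_l}}{K_l!\,\Gamma(\gamma K_l)},\qquad K=\sum_lK_l .\tag{4}$$

*If instead $\lambda_N\to\infty$, however slowly, then $\Pr(K=J\mid y_1,\ldots,y_N)\to1$.*

See Appendix A.5 for the proof. The profiles need not be independent.

Thus the data determine $J$ distinct cluster parameters, and each is carried by a random number of near-identical clusters. When $J=1$ the limit (4) is simply the prior $q(K)$ tilted by $\alpha_1^K$. Duplicates survive because $Z_n^{-1}$ cancels the usual cost $n^{-d/2}$ of an extra parameter. Rousseau and Mengersen (2011) describe a related competition between duplicated and emptied components.

The hypothesis of Theorem 3 is generic and is stable under small changes in the population.

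THEOREM 4. *For all $a,b,g>0$ and $r\ge p$, the regular laws form an open dense set in the weak topology of laws on $\mathcal Y$, and $K^*$ is locally constant on this set. Every density on $\mathcal Y$ that is bounded above and away from zero is a uniform limit of regular densities.*

See Appendix A.6 for the proof.

## 5. Comparison with Other Scalings

Now replace $n_c$ by $n_c^s$ in (1). The conventional setting is $s=0$ and the proportional one is $s=1$.

THEOREM 5. *Let $r=p$ and let the profiles be independent draws from a bounded density on $\mathcal Y$. For any prior (3), almost surely,*

*(a) if $0\le s<1$, then $\Pr(K\le j\mid y_1,\ldots,y_N)\to0$ for every $j$;*

*(b) if $s>1$, then $\sum_c(n_c/N)\min\{1,R(\theta_c)\}\to0$ in posterior probability.*

See Appendix A.7 for the proof. The case $s=0$, $\lambda_N=0$ is essentially the result of Cai et al. (2021). Part (a) shows that no penalty of order $o(N)$ repairs it. In part (b), almost all profiles lie in clusters with parameter near $\theta_0$, whatever the population. So in this setting $s=1$ is the only power that can give a bounded number of clusters whose parameters reflect the data.

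## 6. Separated Groups

The value $K^*(P)$ depends on the hyperparameters, and $\sqrt b$ sets the resolution. Groups that are tight and far apart on this scale are counted correctly, whatever their shapes.

PROPOSITION 1. *Let $r=p$ and fix $a$, $J$ and $w_{\min}>0$. There is an $\epsilon>0$ with the following property. Suppose $P=\sum_{l=1}^Jw_lP_l$ with all $w_l\ge w_{\min}$, where the supports of the laws $P_l$ have diameter at most $\epsilon\sqrt b$ and are at least $\sqrt b/\epsilon$ apart. Suppose also that $g\le\epsilon$ and that $g|y|^2\le\epsilon b$ on the support of $P$. Then $P$ is regular and $K^*(P)=J$.*

See Appendix A.8 for the proof. By Theorem 4 the conclusion survives sufficiently small contamination within $\mathcal Y$.

## 7. Conclusions

The scaling that turns a Bayes factor into a separation measure also controls the number of clusters in large samples. For univariate data with $g\ge2a$ and a mild penalty, only heavy tails can make that number diverge. For regular laws on a box, the limiting posterior is explicit without any penalty.

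This stability has a price. The prior never fades, so the cluster parameters remain shrunk and $K^*(P)$ describes the population at a chosen resolution. Our results concern the posterior distribution, not the single most probable partition or a greedy search for it. We have also not determined which multivariate laws of unbounded range have finite $K^*$.

## Appendix A

The letter $C$ denotes a positive constant, independent of $N$ and $K$, which may change from line to line. Put

$$\bar k(\theta)=\sup_yk_\theta(y)=(\tau/2\pi)^{r/2}e^{-R(\theta)}.$$

This function is bounded, tends to zero as $\theta$ leaves compact subsets of $\Theta$, and satisfies $\int\bar k\nu<\infty$. We use the following fact.

**(I)** If $\theta_1,\ldots,\theta_j$ are distinct and $U_1,\ldots,U_j$ are non-zero polynomials, then $\sum_lU_lk_{\theta_l}$ does not vanish on any open set.

Indeed, it would then vanish everywhere by analyticity. Along a generic ray the exponents differ by non-constant polynomials, so one term dominates at infinity.

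### A.1. *Proof of Lemma 1*

We have $L_P(G)\to-\infty$ as $G(\Theta)\to\infty$. On measures of bounded mass, $k_G(y)$ is vaguely continuous and bounded, so $L_P$ is upper semicontinuous by Fatou's lemma. Hence a maximiser $G$ exists.

Differentiating in the direction $\delta_\theta$, using monotone convergence, gives $D(\theta)\le1$. Rescaling $G$ gives $G(\Theta)=P(\mathbb R^r)=\int D\,dG$. So $D=1$ almost everywhere for $G$.

Let $dQ=dP/k_G$. Since $D(0,\tau)\le1$ for all $\tau$,

$$\int e^{-\epsilon|y|^2}dQ<\infty\quad\text{for every }\epsilon>0.\tag{5}$$

Hence $D$ is real analytic, may be differentiated under the integral, and equals one on the support of $G$. Conversely, the stated condition and $\log x\le x-1$ give $L_P(G')-L_P(G)\le\int(D-1)\,dG'\le0$. By strict concavity of the logarithm, all maximisers have the same $k_G$ almost everywhere for $P$. This proves (a).

For some $c_0>0$ we have $|y-B\beta|^2+g|\beta|^2\ge2c_0(|y|^2+|\beta|^2)$, so

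$$k_\theta(y)\le C\tau^A\exp\{-\tau(b+c_0|\beta|^2+c_0|y|^2)\}.\tag{6}$$

By (5) and (6), $S\cap\{\tau\ge\tau_1\}$ is compact for every $\tau_1>0$. If $Q$ is finite then $D\le Q(\mathbb R^r)\bar k$, and $S$ itself is compact.

Suppose $P$ is sub-Gaussian and the support of $G$ is not compact. Then the support contains points with arbitrarily small $\tau$. So for every $\epsilon>0$, $k_G$ exceeds a positive multiple of $e^{-\epsilon|y|^2}$. Hence $Q$ is finite and $S$ is compact, a contradiction. Conversely, if $G$ has compact support, (6) gives $k_G\le Ce^{-2\epsilon|y|^2}$ for some $\epsilon>0$. Then (5) gives $\int e^{\epsilon|y|^2}dP<\infty$. ∎

If $P$ is carried by $\mathcal Y$, then $D(\theta_0)\le1$ gives $Q(\mathcal Y)\le C_0=1/\min_{\mathcal Y}k_{\theta_0}$. Thus, for all such $P$,

$$D\le C_0\bar k,\qquad S\subset\Theta_0=\{C_0\bar k\ge1\},\tag{7}$$

and $\Theta_0$ is compact.

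### A.2. *Proof of Theorem 1*

A partition with $K$ clusters corresponds to $K!$ surjective allocations $z\in\{1,\ldots,K\}^N$, with clusters $c_1,\ldots,c_K$. So the posterior probability of $K$ is proportional to $e^{-\lambda_NK}q_N(K)M_N(K)$, where

$$M_N(K)=\sum_{z\text{ onto}}E\Big(\prod_iw_{z_i}\Big)\prod_jm(c_j),\qquad w\sim\text{Dirichlet}(\gamma,\ldots,\gamma).\tag{8}$$

*Two bounds.* For a probability measure $G=\sum_{j\le J}v_j\delta_{\theta_j}$ and $N\ge2$,

$$\sum_{K\le J}M_N(K)\ge N^{-C}\prod_ik_G(y_i),\tag{9}$$

where $C$ may depend on $J$. To see this, expand the product into allocations. Each partition arises at most $J!$ times. By (2), $\prod_{i\in c_j}k_{\theta_j}(y_i)\le Cm(c_j)$. Finally $\prod v_j^{n_j}\le\prod n_j!/N!$, which is within a power of $N$ of the Dirichlet moment in (8).

Almost surely, $\max_{i\le N}|y_i|\le N$ for all large $N$. The maximum in (2) is then attained where $|\beta|\le N$ and $A/(b+N^2/2)\le\tau\le A/b$. On this convex set $|\nabla_\theta\log k_\theta(y_i)|\le CN^2$. Take a non-random $N^{-3}$-net of the set with at most $N^C$ points. Then $m(c)$ is at most $N^C$ times the average of $\prod_{i\in c}k_\theta(y_i)$ over the net. Hence

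$$M_N(K)\le N^{CK}\int\prod_ik_G(y_i)\,\Pi_{N,K}(dG),\tag{10}$$

where $\Pi_{N,K}$ is a non-random law on probability measures with at most $K$ atoms.

*Part (a).* Let $G^*$ be a maximiser and $\ell^*=\int\log k_{G^*}dP$. The measures with mass at most one and at most $j$ atoms form a vaguely compact set. So $\int\log k_G\,dP$ attains a maximum $\ell_j$ on this set, and $\ell_j<\ell^*$ because $j<K^*$. Since $\log k_G(y)$ is continuous in $G$ and bounded above, the covering argument of Wald (1949) and (10) give $\limsup N^{-1}\log M_N(j)\le\ell_j$ almost surely.

Some finitely supported probability measure $G$ has $\int\log k_G\,dP>\ell_j$. Indeed, take $(1-\epsilon)G'+\epsilon\delta_{\theta_0}$ with $\epsilon$ small and $G'$ a fine discretisation of $G^*$, and use dominated convergence. Now (9), the strong law and $\lambda_N=o(N)$ prove (a).

*Part (b).* Choose $G^*$ with $J=K^*$ atoms. For every probability measure $G$ we have $\int(k_G/k_{G^*})\,dP=\int D\,dG\le1$. So

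$$X_N=\sum_K\bar q(K)\int\prod_i\frac{k_G(y_i)}{k_{G^*}(y_i)}\,\Pi_{N,K}(dG)$$

has bounded expectation. By Borel–Cantelli, $X_N\le N^2$ eventually. By (9) and (10), the posterior odds of $K>J$ against $K\le J$ are eventually at most

$$C\,\frac{N^2(N^Ce^{-\lambda_N})^{J+1}}{N^{-C}e^{-J\lambda_N}},$$

which tends to zero. Together with (a) this proves (b). ∎

### A.3. *Proof of Theorem 2*

Take $B=1$ and use the coordinates $\mu=\beta$ and $t=1/\tau$. The function $u=e^RD=\int f_\theta\,dQ$ satisfies $u_{\mu\mu}=2u_t$. So $v=e^R-u$ is analytic and non-negative, vanishes exactly on $S$, and satisfies

$$v_{\mu\mu}-2v_t=e^R(R_{\mu\mu}+R_\mu^2-2R_t)=\frac{e^Rh}{t^2},\qquad h=(g-2a)t+2b+g(1+g)\mu^2.\tag{11}$$

On $S$ the gradient of $v$ vanishes. Therefore $v_{\mu\mu}=e^Rh/t^2$ and $h\ge0$ on $S$.

Let $S'\subset S$ be the closed set of accumulation points of $S$ in $\Theta$. Suppose $(\mu_0,t_0)\in S'$ has $h>0$. By the implicit function theorem, near this point the set $\{v_\mu=0\}$ is an analytic graph $\mu=\mu(t)$ over an open interval containing $t_0$. The nearby points of $S$ lie on this graph. So the analytic function $t\mapsto v(\mu(t),t)$ has zeros accumulating at $t_0$, and vanishes identically. We conclude that

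$$\text{a point of }S'\text{ with }h>0\text{ neither minimises nor maximises }t\text{ on }S'.\tag{12}$$

*Part (a).* If $g\ge2a$ then $h>0$ everywhere. By A.1, $S'\cap\{t\le T\}$ is compact for every $T$. So if $S'$ were non-empty, $t$ would attain a minimum on it, contradicting (12). Hence every compact subset of $S$ is finite, and Lemma 1(b) gives both implications.

*Part (b).* We may assume $g<2a$. By (7), $S$ is compact. At a point of $S$ with $h=0$ we have $v_{\mu\mu}=0$. Since $v\ge0$, this forces $v_{\mu t}=v_{\mu\mu\mu}=0$. Differentiating (11) in $\mu$ then gives $h_\mu=0$. So the only possible such point is $z^*=(0,\,2b/(2a-g))$.

If $S'$ is non-empty, (12) shows that $t$ attains both its extremes on $S'$ only at $z^*$. Thus $S'=\{z^*\}$, and isolated points of $S$ accumulate at $z^*$. This is impossible, because the connected components of the zero set of a real analytic function form a locally finite family (Bierstone and Milman, 1988, section 2). So $S$ is finite. ∎

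### A.4. *Stability of regular laws*

LEMMA 2. *Let laws $P_N$ on $\mathcal Y$ converge weakly to a regular law $P$. For large $N$, $P_N$ is regular with maximiser $\widehat G=\sum_{l\le J}\widehat w_l\delta_{\widehat\theta_l}$, and $(\widehat w_l,\widehat\theta_l)\to(w_l^*,\theta_l^*)$. Its function $D_N$ converges to $D$, with two derivatives, uniformly on compact sets.*

*Proof.* Any maximiser for $P$ is carried by $S$ and has $k_G=k_{G^*}$ in $L^2(P)$, so it equals $G^*$. By (7), maximisers for $P_N$ are probability measures on $\Theta_0$. For such measures $\log k_G(y)$ is jointly continuous in $(G,y)$. So their limit points maximise $L_P$, and they converge to $G^*$. The convergence of $D_N$ follows.

Choose small disjoint open balls $O_l$ about the $\theta_l^*$, on whose closures $D>1/2$ and $\nabla^2D$ is negative definite. For large $N$, $D_N$ is strictly concave on each ball. By (7) and uniform convergence, it is bounded away from one outside the balls. So each ball contains at most one contact point. Since $\widehat G(O_l)\to w_l^*>0$, it contains exactly one, and this is an atom. Finally the Gram matrix of the $k_{\widehat\theta_l}$ in $L^2(P_N)$ has a non-singular limit. ∎

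### A.5. *Proof of Theorem 3*

Apply Lemma 2 to the empirical laws $P_N$. Let $V_l$ be the set of parameters of class $l$, with ties broken by index, and take $O_l\subset V_l$. For $\theta\in V_l$ put $\rho(\theta)=\min(1,|\theta-\widehat\theta_l|)$. For a probability measure $G$ put $W_l=G(V_l)$.

*Step 1: a global bound.* To deal with the infinite mass of $\nu$, set

$$\omega=\min(1,2C_0\bar k),\qquad\widetilde k_\theta=k_\theta/\omega(\theta),\qquad\widetilde D_N=D_N/\omega .$$

Then $\widetilde k$ is bounded, $\int\omega\nu<\infty$, and $\omega=1$ on each $O_l$. By (7), $\widetilde D_N\le1/2$ wherever $\omega<1$. So Lemma 2 gives $1-\widetilde D_N\ge\rho^2/C$ on all of $\Theta$ for large $N$.

Let $t_i=\widetilde k_G(y_i)/k_{\widehat G}(y_i)\le C$ and $\phi(t)=t-1-\log t$. Then

$$\ell_N(G):=\sum_i\log t_i=-N\int(1-\widetilde D_N)\,dG-\sum_i\phi(t_i),\tag{13}$$

and $\phi(t_i)\ge(t_i-1)^2/C$. On $\mathcal Y$ we have $|\widetilde k_G-\sum_lW_lk_{\widehat\theta_l}|\le C\int\rho\,dG$. Since the Gram matrices have a non-singular limit,

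$$|W-\widehat w|^2\le C\|\widetilde k_G-k_{\widehat G}\|^2_{L^2(P_N)}+C\int\rho^2dG .$$

Combining these inequalities gives

$$\ell_N(G)\le-\frac NC\Big(\int\rho^2dG+|W-\widehat w|^2\Big).\tag{14}$$

*Step 2: an integral formula.* Let $\gamma'=\gamma+d/2$, $\eta(0)=0$ and, for $n\ge1$,

$$\eta(n)=\frac{\Gamma(n+\gamma)}{Z_n\Gamma(n+\gamma')}\ \longrightarrow\ \eta_\infty=(ag^p)^{1/2}(2\pi)^{-d/2}.$$

For $G=\sum_{j\le K}w_j\delta_{\theta_j}$, and for a map $\sigma$ from the $K$ clusters to the $J$ classes, define

$$\Xi(w,\theta)=\sum_z\prod_j\eta(n_j)\prod_i\frac{w_{z_i}k_{\theta_{z_i}}(y_i)}{k_{\widehat G}(y_i)},$$

$$I_\sigma(w)=\prod_j(Nw_j)^{d/2}\int_{\prod_jV_{\sigma(j)}}\Xi(w,\theta)\prod_j\nu(\theta_j)\,d\theta_j .$$

In (8), use the integral form of (2) and write $\prod_j\Gamma(n_j+\gamma')$ as a Dirichlet integral. This gives

$$\frac{M_N(K)}{\prod_ik_{\widehat G}(y_i)}=\frac{\Gamma(N+\gamma'K)}{\Gamma(N+\gamma K)\,N^{dK/2}}\sum_\sigma E\,I_\sigma(w),\qquad w\sim\text{Dirichlet}(\gamma,\ldots,\gamma).\tag{15}$$

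The term indexed by $\sigma$ is the contribution of the event that the clusters have classes $\sigma$. The first factor tends to one for fixed $K$, and is at most $C^K$ for $K\le N$.

*Step 3: domination.* Only allocations with every $n_j\ge1$ contribute to $\Xi$, and $\omega\le1$. Hence

$$\Xi\le C^Ke^{\ell_N(G)}\prod_j\omega(\theta_j).$$

Also $\int e^{-x\rho^2/C}\omega\nu\le Cx^{-d/2}$ for all $x>0$. So (14) gives

$$I_\sigma(w)\le C^K\exp(-N|W-\widehat w|^2/C).\tag{16}$$

If $\sigma$ misses a class, this is at most $C^Ke^{-N/C}$. The same bound holds wherever some $W_l<w_l^*/2$. If $\sigma$ is onto, $W$ is Dirichlet$(\gamma K_1,\ldots,\gamma K_J)$, and its density is at most $C^K$ where all $W_l\ge w_l^*/2$. There are $J^K$ maps $\sigma$. So (15) is at most $C^KN^{-(J-1)/2}$ for all $K$, and is exponentially small for $K<J$.

*Step 4: the limit.* Fix $K$ and a surjective $\sigma$. The proportions $v_j=w_j/W_{\sigma(j)}$ are independent of $W$. Fix positive proportions and put

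$$W=\widehat w+u/\sqrt N,\qquad\theta_j=\widehat\theta_{\sigma(j)}+x_j/\sqrt N,\qquad\bar x_l=\sum_{\sigma(j)=l}v_jx_j .$$

By (13) and Lemma 2,

$$\ell_N(G)\to-\tfrac12\sum_jv_jw^*_{\sigma(j)}\,x_j'H_{\sigma(j)}x_j-\tfrac12F(u,\bar x),$$

where

$$F(u,\bar x)=\int\Big\{\sum_l\big(u_lk_{\theta_l^*}+w_l^*\bar x_l'\nabla k_{\theta_l^*}\big)\Big\}^2k_{G^*}^{-2}\,dP .$$

For large $N$, $e^{-\ell_N(G)}\Xi$ is the expectation of $\prod_j\eta(n_j)$ when the profiles are allocated independently with probabilities $w_jk_{\theta_j}(y_i)/k_G(y_i)$. These probabilities are bounded away from zero, so the expectation tends to $\eta_\infty^K$.

By (14), parameters outside the balls $O_l$ make an exponentially small contribution, and inside them dominated convergence applies. Therefore

$$I_\sigma(w)\to\Phi(u)\prod_l\alpha_l^{K_l},\qquad\Phi(u)=E\,e^{-F(u,\bar X)/2},$$

where the $X_j$ are independent $N\big(0,(v_jw^*_{\sigma(j)}H_{\sigma(j)})^{-1}\big)$. The averages $\bar X_l$ are then independent $N(0,(w_l^*H_l)^{-1})$. So $\Phi$ does not depend on $K$, $\sigma$ or $v$. It is positive, and integrable by (16).

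Using (16) again for domination,

$$N^{(J-1)/2}E\,I_\sigma(w)\to\Gamma(\gamma K)\prod_l\frac{\alpha_l^{K_l}(w_l^*)^{\gamma K_l-1}}{\Gamma(\gamma K_l)}\int\Phi(u)\,du_1\cdots du_{J-1}.$$

There are $K!/\prod_lK_l!$ maps with given counts. Since $\sum_K\bar q(K)C^K<\infty$, Step 3 allows us to sum over $K$, which proves (b).

For (a), insert the indicator of the stated event into $\Xi$. Under the independent allocation above, the fraction of profiles in class $l$ tends in probability to $w_l^*D(\theta_l^*)=w_l^*$. Also $\theta_j\to\theta^*_{\sigma(j)}$. So all the limits are unchanged, and the event has posterior probability tending to one.

Finally, with a penalty, the odds of $K>J$ against $K=J$ are $O(e^{-\lambda_N})$, and those of $K<J$ are $O(e^{J\lambda_N-N/C})$. ∎

### A.6. *Proof of Theorem 4*

Openness and local constancy follow from Lemma 2. Densities bounded above and away from zero are weakly dense, so it remains to approximate a law $P_0$ with such a density. Regularity is unaffected by rescaling $P$, so we need not normalise.

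Let $e_1,e_2,\ldots$ be the products of Legendre polynomials, orthonormal in $L^2(\mathcal Y,dy)$ and ordered by degree. Then $\sup|e_i|=O(i^{1/2})$. Put $\epsilon_i=\epsilon i^{-2}$, let the $\xi_i$ be independent and uniform on $[-1,1]$, and define

$$P_\xi=P_0+\sum_i\epsilon_i\xi_ie_i\,dy .$$

The perturbation is uniformly $O(\epsilon)$. For small $\epsilon$ the density of $P_\xi$ lies in a fixed interval $[\Lambda^{-1},\Lambda]$. We show that $P_\xi$ is almost surely regular.

*Step 1: finite support.* By (7), all maximisers lie in the class of measures on $\Theta_0$ with mass between two positive constants. On this class every $y$-derivative of $\log k_G$ is uniformly bounded on $\mathcal Y$. So $\delta_i=\sup_G|\langle e_i,\log k_G\rangle|$ decays faster than any power of $i$.

The function $V(\xi)=\max_GL_{P_\xi}(G)$ is convex, and is $\epsilon_i\delta_i$-Lipschitz in $\xi_i$. Let $V_{ii}\ge0$ be the lower limit of its symmetric second difference quotients in $\xi_i$. For a convex function this is almost everywhere the derivative of the slope, so $E\,V_{ii}\le\epsilon_i\delta_i$. Hence $T=\sum_i\epsilon_i^{-2}V_{ii}$ is almost surely finite.

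Suppose a maximiser $G$ has at least $j$ support points. By (I), for small disjoint balls $O_l$ about them, the functions $u_l=k_G^{-1}\int_{O_l}k_\theta\,dG$ are linearly independent. Let $\Pi$ be the orthogonal projection onto their span in $L^2(\mathcal Y,dy)$.

For $u=\sum_lx_lu_l$, multiply $G$ on $O_l$ by $1+tx_l$ and replace $\xi_i$ by $\xi_i+t$. The resulting value of $L$ is a lower bound for $V$, with equality at $t=0$. Comparing second differences gives

$$V_{ii}\ge2\epsilon_i\langle e_i,u\rangle-\int u^2dP_\xi .$$

Taking $u=\epsilon_i\Pi e_i/\Lambda$ gives $V_{ii}\ge\epsilon_i^2\|\Pi e_i\|^2/\Lambda$. Thus $j=\sum_i\|\Pi e_i\|^2\le\Lambda T$. So almost surely every maximiser has finite support. Condition (c) of Definition 2 then follows from (I).

*Step 2: non-degeneracy.* Measures $G$ with $J$ labelled distinct atoms form an open subset of $\mathbb R^m$, where $m=J(d+1)$. At a maximiser,

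$$D(\theta_l)=1,\qquad\nabla D(\theta_l)=0,\qquad l\le J.\tag{17}$$

For fixed $G$ these $m$ equations are affine in $\xi$. They prescribe the integrals of the functions $k_{\theta_l}/k_G$ and the components of $\nabla k_{\theta_l}/k_G$. By (I) these functions are linearly independent. Call their span $\mathcal F$. There is then a set $\mathcal I$ of $m$ indices such that (17) can be solved uniquely for $\xi_{\mathcal I}$, smoothly in $G$ and affinely in the other coordinates.

Suppose that condition (a) or (b) of Definition 2 fails. If there is an extra contact point $\theta'$, put $\psi=k_{\theta'}/k_G$. If $H_lx=0$ for some $x\ne0$, put $\psi=\partial_\tau(x'\nabla k_\theta)/k_G$, evaluated at $\theta_l$. In the second case $\psi$ is $k_{\theta_l}/k_G$ times a polynomial of degree at least three. The polynomials occurring in $\mathcal F$ have degree at most two. So $\psi\notin\mathcal F$ in both cases, by (I).

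Subtract an element of $\mathcal F$ from $\psi$ to make it orthogonal to every $e_i$ with $i\in\mathcal I$. The remainder is non-zero, so it has a non-zero coefficient on some $e_i$ with $i\notin\mathcal I$. Vary $t=\xi_i$, keeping $G$ fixed and solving (17) for $\xi_{\mathcal I}$. Then $D$ is affine in $t$, and $\int\psi\,dP_\xi$ has non-zero slope. The values of $t$ for which $D\le1$ everywhere form a closed interval.

The original value $t_0$ is an endpoint of this interval. In the first case, $D(\theta')>1$ on one side of $t_0$. In the second case, $-\nabla^2D(\theta_l)=H_l+(t-t_0)H'$ with $H'x\ne0$. If this matrix were positive semidefinite on both sides of $t_0$, then $x'H'x=0$. So $x$ would remain a null vector, giving $H'x=0$, a contradiction.

Now fix $J$, $\mathcal I$, $i$ and the coordinates of $\xi$ outside $\mathcal I\cup\{i\}$. Restrict $G$ to the open set where (17) is uniquely solvable for $\xi_{\mathcal I}$. The pairs $(G,t)$ with $t$ an endpoint form a Borel set with at most two points over each $G$. This set is null in $\mathbb R^{m+1}$, and so is its image under the smooth map $(G,t)\mapsto(\xi_{\mathcal I},\xi_i)\in\mathbb R^{m+1}$.

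The corresponding set of sequences $\xi$ is a projection of a Borel set, hence measurable, and is null by Fubini's theorem. There are countably many choices of $(J,\mathcal I,i)$, which completes the proof. ∎

### A.7. *Proof of Theorem 5*

A cluster of size $n$ now has prior density $Z_{n^s}^{-1}e^{-n^sR}\nu$. The weights (3) of the partitions with $K$ clusters sum to at most $\bar q(K)$.

*Part (a).* We use the testing argument of Schwartz (1965). Let $\psi$ be the density of the data and $F$ the distribution function of the first coordinate. A weak limit of mixtures of at most $j$ normal laws is a finite mixture of normal laws and point masses. Since $F$ is continuous with bounded support, it is at uniform distance greater than some $3\delta>0$ from all mixtures of at most $j$ normal laws.

Let $E_N$ be the event that the empirical distribution function of the first coordinate is uniformly within $\delta$ of $F$. Given any partition with at most $j$ clusters and any parameters, $E_N$ has probability at most $2e^{-8N\delta^2}$ by Hoeffding's inequality. Under $\psi$, $E_N$ holds eventually almost surely. By Markov's inequality and Borel–Cantelli, the unnormalised posterior mass of $\{K\le j\}$ is eventually at most $e^{-4N\delta^2}\prod_i\psi(y_i)$.

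For a lower bound on the total mass, let $\psi_\sigma$ be the convolution of $\psi$ with $N(0,\sigma^2I)$. Cover $\mathcal Y$ by $O(\sigma^{-r})$ cubes $\Delta$ of side $\sigma$. On each cube $\psi_\sigma\ge\sigma^{-r}P(\Delta)/C$, so $\int dP/\psi_\sigma\le C$. Hence $\log^+(\psi/\psi_\sigma)$ is uniformly integrable under $P$, and it tends to zero almost everywhere as $\sigma\to0$. Discretising the convolution, we obtain finitely many weights $v_l$ and small balls $O_l\subset\Theta$ with

$$\int\log\Big\{\psi\Big/\sum_lv_l\inf_{\theta\in O_l}f_\theta\Big\}\,dP<\delta^2 .$$

Since $s<1$ and $Z_{n^s}\le Z_1$, each $O_l$ has prior probability $e^{-o(N)}$, uniformly in $n\le N$. The expansion used for (9) and the strong law show that the total mass is eventually at least $e^{-2N\delta^2}\prod_i\psi(y_i)$. This proves (a).

*Part (b).* The partition with one cluster has unnormalised mass at least $e^{-CN}$. For a cluster of size $n$,

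$$e^{-n^sR}\prod_{i\in c}f_\theta(y_i)\le\bar k^{\,n}e^{-(n^s-n)R},\qquad Z_{n^s}^{-1}\int\bar k^{\,n}\nu\le C^n .$$

Fix $\delta>0$ and a large $L$. Partitions with $K>\delta N/(2L)$ have mass at most $C^N\sum_{K>\delta N/(2L)}\bar q(K)$, which decays faster than any exponential.

In the other partitions, clusters of size at most $L$ hold at most $\delta N/2$ profiles. So if the sum in the theorem exceeds $\delta$, then

$$\sum_c(n_c^s-n_c)R(\theta_c)\ge(L^{s-1}-1)\,\delta N/2 .$$

This event has mass at most $C^N\exp\{-(L^{s-1}-1)\delta N/2\}$, which is negligible for large $L$. ∎

### A.8. *Proof of Proposition 1*

By a change of basis and scale take $B=I$ and $b=1$. After multiplying the kernel by a constant,

$$k_\theta(y)=\chi(y-\beta,\tau)\,e^{-g\tau|\beta|^2/2},\qquad\chi(x,\tau)=(e\tau/A)^Ae^{-\tau(1+|x|^2/2)} .$$

The function $\chi$ has a unique, non-degenerate maximum of value one at $(0,A)$. It vanishes at infinity and is uniformly Lipschitz in $x$.

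Consider any sequence of instances with $\epsilon\to0$, and choose $m_l$ in the support of $P_l$. Uniformly in $\theta$, we have $k_\theta(y)=k_\theta(m_l)+o(1)$ on that support, and $\sum_lk_\theta(m_l)\le1+o(1)$.

Let $G$ be a maximiser. Then $\sum_lk_G(m_l)\le1+o(1)$, while $D(m_l,A)\le1$ gives $k_G(m_l)\ge w_l-o(1)$. So $k_G=w_l+o(1)$ on the support of $P_l$. It follows that $D(\theta)=\sum_lk_\theta(m_l)+o(1)$ uniformly, and that $D(m_l+x,\tau)\to\chi(x,\tau)$ with two derivatives on compact sets.

Thus eventually $S$ has at most one point $\theta_l$ near each $(m_l,A)$, with negative definite Hessian, and no other points. For such a point, $k_{\theta_l}$ tends to one on the support of $P_l$ and to zero on the other supports. Since $k_G(m_l)\ge w_{\min}-o(1)$, all $J$ points are present and are atoms of $G$, and their kernels are independent in $L^2(P)$. So every such sequence is eventually regular with $K^*=J$, which proves the proposition. ∎
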